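\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\mathbf{E}^{\beta}}

\begin{document}

\begin{frontmatter}

\title{Fictitious Play with a Fixed Memory Factor in Large Populations: $2\times2$ Anti-Coordination Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study fictitious play with a memory factor among $N$ agents who meet, one random pair at a time, to play a symmetric $2\times2$ anti-coordination game, and who observe only their own matches. We keep the learning increment fixed, instead of sending it to zero, and ask whether play still settles. It does, for every memory factor in $(0,1)$. At all times $t$, the share of agents using a given strategy is within $O(e^{-ct}+N^{-1/2})$ of a limiting value, in root mean square. The constants depend only on the game, the memory factor and a bound on the initial priors, and the order $N^{-1/2}$ is exact. The limiting beliefs form a Bernoulli convolution, and the limiting play is in general not the Nash equilibrium. The proof rests on a maximum principle for cumulative play, which holds because recent observations count at least as much as old ones. Examples show that the result can fail without this property, and that it can fail with three strategies.
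\end{abstract}

\begin{keyword}
Fictitious play \sep memory factor \sep kinetic equation \sep Bernoulli convolution
\end{keyword}

\end{frontmatter}

\section{Introduction}

A player who learns from experience responds to the way others used to behave. When it pays to act differently from the others, this lag may keep the players from ever settling. The standard illustration is due to Fudenberg \& Kreps (1993): two fictitious players who start with the same priors in the game of Table \ref{game}, with $\theta=1/2$, always choose the same action and never earn anything.

Hopkins (1999) showed that random matching in a large population can change the outcome of learning qualitatively. Fudenberg \& Takahashi (2011) gave conditions under which the private beliefs of stochastic fictitious players merge. Hu, Soh \& Piliouras (2023) proved that beliefs merge when agents observe the mean play. In these two papers the weight of a new observation tends to zero. Fictitious play with a memory factor, where it does not, was used by Cheung \& Friedman (1997) to describe experiments. Bena\"im, Hofbauer \& Hopkins (2009) analyzed it in the limit of slow forgetting.

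Perepelitsa (2019) combined random pairs, private histories and a memory factor. He derived a transport equation for the distribution of priors, assuming that the agents are independent and that the learning increment $h$ is small. In that equation the play in $2\times2$ anti-coordination games converges to the Nash equilibrium. The equation leaves out the sampling noise. With a memory factor, however, the initial differences between agents decay and the noise does not, so the noise eventually decides who plays what.

In this paper we ask what the process itself does when $h$ is fixed and not necessarily small. Each agent then responds discontinuously to a private sample of outdated observations. This is a negative feedback with a delay, and such systems often oscillate. We prove that in $2\times2$ anti-coordination games the play nevertheless settles, up to fluctuations of exact order $N^{-1/2}$, for every memory factor in $(0,1)$ and all bounded priors. The estimate is uniform in time, and no independence between agents is assumed. The limit is displaced from the Nash equilibrium by an amount of order $\sqrt h$ for small $h$, unless $\theta=1/2$. For short memory it is a devil's staircase as a function of the payoffs.

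Several related models have persistent sampling noise. In the dynamics of Oyama, Sandholm \& Tercieux (2015) samples are drawn from the current play, so that with two strategies one gets a scalar ODE. Our stationarity condition is an analogue of their sampling equilibrium. Aurell \& Karreskog (2020) study players who sample from a single, public, discounted history. Singular limit laws in models of individual learning go back to Karlin (1953). Closest on the kinetic side is the opinion model of Cao \& Cortez (2024), which also converges to a Bernoulli convolution. There the response is linear in the state, and the mean obeys a closed equation. No such closure is available for best responses, and we know of no earlier convergence theorem in this case.

Sections \ref{space} and \ref{stat} describe the state space and the stationary distribution. Section \ref{infl} contains the main observation: whatever the population has done, the influence of one observation on today's action increases with its date. Section \ref{mean} deduces convergence, for fictitious play and for a wider class of rules. Section \ref{nash} compares the limit with the Nash equilibrium, and section \ref{role} tests the assumptions. The longer estimates are proved in the Appendix.

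\begin{table}
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
 & L & R\\
L & $(0,\,0)$ & $(\theta,\,1-\theta)$\\
R & $(1-\theta,\,\theta)$ & $(0,\,0)$\\
\bottomrule
\end{tabular}
\caption{Anti-coordination game, $0<\theta<1$. In the symmetric Nash equilibrium L has probability $\theta$.\label{game}}
\end{table}

\section{The Model}

Consider a symmetric $2\times2$ game in which each strategy is the strict best response to the other. It has the same best responses as the game in Table \ref{game} for some $\theta\in(0,1)$. Each of $N\ge2$ agents holds nonnegative priors $(S_L,S_R)$, not both zero. She plays L if $S_L/(S_L+S_R)<\theta$, and R otherwise. The opposite convention for ties is obtained by renaming the strategies.

At each epoch one pair is drawn uniformly at random and plays. Each of the two agents records $a=1$ if her opponent chose L and $a=0$ if not, and replaces her priors by
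\[
\big(\lambda S_L+ha,\ \lambda S_R+h(1-a)\big),\qquad \lambda=1-\mu h .
\]
This is the process of Perepelitsa (2019), with increment $h>0$ and memory factor $\mu h$. We assume $0<\lambda<1$. Epochs have length $\delta=2/N$, so an agent plays once per unit of time on average. The initial priors are deterministic.

\subsection{Priors state space}
\label{space}

The priors matter only through the number
\[
x=\theta+\mu\big(S_L-\theta(S_L+S_R)\big).
\]
It equals the empirical probability of L when $S_L+S_R=1/\mu$, and the total weight approaches $1/\mu$ geometrically in any case. The agent's probability of playing L, and her state after observing $a$, are
\begin{equation}
\label{fp}
\phi(x)=\mathbf 1\{x<\theta\},\qquad T_ax=\lambda x+(1-\lambda)a .
\end{equation}
We take $M\ge1$ such that all initial states lie in $X=[-M,M]$. This interval is invariant under $T_0$ and $T_1$.

It costs nothing to allow a general \emph{rule}: a measurable space $X$ with measurable maps $T_0,T_1:X\to X$ and $\phi:X\to[0,1]$. Agents randomize independently when $0<\phi<1$. For a word $w=a_1\dots a_j$ of observations, written in chronological order, put $T_w=T_{a_j}\circ\dots\circ T_{a_1}$. We require the following, for all $x\in X$ and all words $w$, including the empty one.
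\begin{itemize}
\item[(A1)] Seeing L discourages L: $\phi(T_{0w}x)\ge\phi(T_{1w}x)$.
\item[(A2)] A later observation counts at least as much as an earlier one: $\phi(T_{10w}x)\ge\phi(T_{01w}x)$.
\item[(A3)] There are $\ell\ge1$ and $\eta\in(0,1]$ with $\phi\circ T_0^\ell\ge\eta$ and $\phi\circ T_1^\ell\le1-\eta$.
\end{itemize}
Set $\kappa=\eta/(e\,2^\ell\ell!)$ and $\osc\psi=\sup_X\psi-\inf_X\psi$. Given $K\ge1$ and $\rho\in(0,1)$, call a measurable function $\psi:X\to[0,1]$ \emph{fading} if
\begin{equation}
\label{fading}
\E\,\osc(\psi\circ T_{a_1\dots a_j})\le K\rho^j,\qquad j\ge0,
\end{equation}
whenever the letters $a_i$ are independent with means in $[\kappa,1-\kappa]$. The last requirement fixes $K$ and $\rho$, and we write $\gamma=1-\rho$.
\begin{itemize}
\item[(A4)] The function $\phi$ is fading.
\end{itemize}

Let us check these conditions for \eqref{fp}. The maps $T_w$ are increasing, $T_0x<T_1x$, and $T_{01}x-T_{10}x=(1-\lambda)^2>0$. This gives (A1) and (A2). Condition (A3) holds with $\eta=1$ once $(M+1)\lambda^\ell<\min(\theta,1-\theta)$.

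Next, let $\psi=\mathbf 1\{x<y\}$ with any $y\in\mathbb R$. The function $\psi\circ T_{a_1\dots a_j}$ is constant unless
\begin{equation}
\label{small}
|\Sigma_j-y|\le M\lambda^j,\qquad\text{where }\ \Sigma_j=(1-\lambda)\sum_{i=0}^{j-1}\lambda^ia_{j-i}.
\end{equation}
Choose an integer $d$ with $4M\lambda^d<1-\lambda$, and let $m=\lfloor j/d\rfloor$. Condition on all letters except those with $i=0,d,\dots,(m-1)d$. Since $\lambda^d<1/3$, two different choices of these $m$ letters give values of $\Sigma_j$ that differ by at least $\frac12(1-\lambda)\lambda^{(m-1)d}>2M\lambda^j$. So at most one choice satisfies \eqref{small}, and this event has probability at most $(1-\kappa)^m$. All functions $\mathbf 1\{x<y\}$ are therefore fading, with $K=(1-\kappa)^{-1}$ and $\rho=(1-\kappa)^{1/d}$.

Two other rules satisfy (A1)--(A4). One is the best response to the last $m$ observations, for which the left side of \eqref{fading} vanishes when $j\ge m$. The other is the smoothed version of \eqref{fp}, with $\phi:X\to(0,1)$ decreasing and Lipschitz, for which it is $O(\lambda^j)$.

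Let $f_t$ be the empirical distribution of the agents' states after $\lfloor t/\delta\rfloor$ matches, and write $f_t(\psi)=\int\psi\,df_t$. The mean best response is
\[
p(t)=f_t(\phi).
\]
The corresponding equation for an infinite population, with no expansion in $h$, is
\begin{equation}
\label{kin}
\frac{d}{dt}f_t(\psi)=p(t)f_t(\psi\circ T_1)+(1-p(t))f_t(\psi\circ T_0)-f_t(\psi),
\end{equation}
for all bounded measurable $\psi$. We include its solutions, starting from any probability measure $f_0$ on $X$, as the case $N=\infty$.

\subsection{Stationary distribution}
\label{stat}

Let the letters be independent with a common mean $p\in[\kappa,1-\kappa]$, and let $\psi$ be fading. Coupling the last $j$ letters of two words and using \eqref{fading}, we see that $\E\psi(T_{a_1\dots a_j}x)$ has a limit $\langle\psi\rangle_p$, which does not depend on $x$, and that
\begin{equation}
\label{lim}
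\big|\E\psi(T_{a_1\dots a_j}x)-\langle\psi\rangle_p\big|\le K\rho^j .
\end{equation}
The function $p\mapsto\langle\phi\rangle_p$ is continuous, as a uniform limit of polynomials. It is nonincreasing by (A1). By (A3), $\langle\phi\rangle_\kappa\ge\eta(1-\kappa)^\ell\ge\kappa$, and similarly $\langle\phi\rangle_{1-\kappa}\le1-\kappa$. So there is exactly one $p_*\in[\kappa,1-\kappa]$ with $\langle\phi\rangle_{p_*}=p_*$.

For fictitious play, let $\nu_p$ be the Bernoulli convolution with ratio $\lambda$ and bias $p$. This is the law of
\begin{equation}
\label{xi}
\xi=(1-\lambda)\sum_{i\ge0}\lambda^ib_i,
\end{equation}
where the $b_i\in\{0,1\}$ are independent with mean $p$. The estimate of the event \eqref{small}, with $\min(p,1-p)$ in place of $\kappa$, shows that $\nu_p$ has no atoms for $0<p<1$. Hence $\langle\mathbf 1\{x<y\}\rangle_p=\nu_p\{x<y\}$, and
\begin{equation}
\label{fix}
p_*=\nu_{p_*}\{x<\theta\}.
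\end{equation}
By monotonicity this equation has no other solution in $[0,1]$. In particular, $p_*$ depends only on $\lambda$ and $\theta$.

\subsection{Influence of a single observation}
\label{infl}

Fix a measurable function $\beta:[0,\infty)\to[0,1]$, and write $\beta_1=\beta$, $\beta_0=1-\beta$. Consider a test agent whose initial state has law $f_0$. She makes observations at the points of a Poisson process of rate one, and an observation at time $s$ equals $a$ with probability $\beta_a(s)$, independently of the others. Let $W_{s,t}$ be the word she sees during $(s,t)$, and let $\Eb$ denote the expectation. For $\psi:X\to[0,1]$ put
\[
G(w)=f_0(\psi\circ T_w),\qquad F_t[\beta,\psi]=\Eb G(W_{0,t}).
\]
The influence of an extra observation made at time $s\le t$ is
\[
I^\beta(t,s)=\Eb\big[G(W_{0,s}\,0\,W_{s,t})-G(W_{0,s}\,1\,W_{s,t})\big].
\]
We use the Mecke formula (Last \& Penrose 2017, Theorem 4.1). If $\omega$ is the set of dated observations $(s,a)$ in $(0,t)$ and $H$ is bounded and measurable, then
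\begin{equation}
\label{mecke}
\Eb\sum_{(s,a)\in\omega}H\big(s,a,\omega\setminus\{(s,a)\}\big)=\int_0^t\sum_a\beta_a(s)\,\Eb H(s,a,\omega)\,ds .
\end{equation}

Let $\beta^z=p_*+z(\beta-p_*)$ for $0\le z\le1$. Given the dates of the observations, the expectation of $G(W_{0,t})$ is affine in the mean of each letter. Its derivative in $z$ is thus a sum with one term, bounded by one, for each observation. Applying \eqref{mecke} to this sum and integrating in $z$, we get
\begin{equation}
\label{diff}
F_t[\beta,\psi]-F_t[p_*,\psi]=-\int_0^tk_\psi(t,s)\,(\beta(s)-p_*)\,ds,\qquad k_\psi=\int_0^1I^{\beta^z}dz .
\end{equation}
The same computation gives $|F_t[\beta,\psi]-F_t[\tilde\beta,\psi]|\le\int_0^t|\beta-\tilde\beta|$ for any two paths. Successive approximations in $p(t)=F_t[p,\phi]$ therefore yield a unique solution of \eqref{kin}.

Now let the date $s$ of the extra letter $b$ increase. The word $W_{0,s}\,b\,W_{s,t}$ changes only when $s$ passes an observation $a$, and then the pair $ba$ becomes $ab$. Define
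\[
J(\tau)=\Eb\big[G(W_{0,\tau}\,10\,W_{\tau,t})-G(W_{0,\tau}\,01\,W_{\tau,t})\big].
\]
We sum the changes between $s$ and $s'>s$ and apply \eqref{mecke}. For $b=0$ the expectation of $G$ changes by $\int_s^{s'}\beta J\,d\tau$. For $b=1$ it changes by $-\int_s^{s'}(1-\beta)J\,d\tau$. In the difference the two weights add up to one:
\begin{equation}
\label{key}
I^\beta(t,s')-I^\beta(t,s)=\int_s^{s'}J(\tau)\,d\tau .
\end{equation}
This identity holds however irregular $\beta$ is. For $\psi=\phi$, condition (A2) gives $J\ge0$, and (A1) gives $I^\beta\ge0$.

Finally, let $\psi$ be fading and let $\beta$ take values in $[\kappa,1-\kappa]$. The length of $W_{s,t}$ is Poisson with mean $t-s$, so
\[
|I^\beta(t,s)|\le\Eb\osc(\psi\circ T_{W_{s,t}})\le Ke^{-\gamma(t-s)} .
\]
Applying these facts to each $\beta^z$, we have proved the following.

\begin{lemma}
\label{kernel}
Let $\beta$ take values in $[\kappa,1-\kappa]$. For every fading $\psi$, the kernel in \eqref{diff} satisfies $|k_\psi(t,s)|\le Ke^{-\gamma(t-s)}$. The kernel $k_\phi(t,s)$ is nonnegative and nondecreasing in $s$.
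\end{lemma}

\subsection{Equation for the mean best response}
\label{mean}

We need two estimates, both proved in the Appendix. The first says that a negative feedback with a kernel of this type is stable, however strong it is. For convolution equations this is a continuous analogue of the Enestr\"om--Kakeya theorem. Bounds for Volterra equations with monotone kernels are a classical subject; see Levin (1977) and Gripenberg, Londen \& Staffans (1990). We give a direct proof because our kernel is random, is not of convolution type, and requires uniform constants.

\begin{lemma}
\label{volterra}
Let $k(t,s)$, $0\le s\le t$, be measurable and nondecreasing in $s$, with $0\le k(t,s)\le Ke^{-\gamma(t-s)}$. There are $C>0$ and $\alpha\in(0,\gamma/4]$, depending only on $K$ and $\gamma$, with the following property. If $q$ and $g$ are locally bounded and measurable, and
\begin{equation}
\label{vol}
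q(t)+\int_0^tk(t,s)q(s)\,ds=g(t),\qquad t\ge0,
\end{equation}
then $|q(t)|\le|g(t)|+C\int_0^te^{-\alpha(t-s)}|g(s)|\,ds$.
\end{lemma}

The second compares the population with a test agent who faces the realized path of play. From now on
\[
\beta(t)=\min\{\max\{p(t),\kappa\},\,1-\kappa\},
\]
and $F_t[\beta,\psi]$ is computed separately for each realization of this path. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Constants $C,c>0$ depend only on $K,\rho,\ell,\eta$.

\begin{lemma}
\label{finite}
For $2\le N\le\infty$, $t\ge0$, $r\ge2$ and every fading $\psi$,
\[
\|p(t)-\beta(t)\|_r+\|f_t(\psi)-F_t[\beta,\psi]\|_r\le C\big(e^{-\gamma t}+\sqrt{r/N}\big).
\]
\end{lemma}

Put $q=\beta-p_*$. By \eqref{diff}, every realization of $q$ solves \eqref{vol} with $k=k_\phi$ and
\[
g(t)=\big(\beta(t)-p(t)\big)+\big(p(t)-F_t[\beta,\phi]\big)+\big(F_t[p_*,\phi]-p_*\big).
\]
Averaging \eqref{lim} over a Poisson number of letters gives $|F_t[p_*,\psi]-\langle\psi\rangle_{p_*}|\le Ke^{-\gamma t}$ for fading $\psi$. Together with Lemma \ref{finite}, this shows that $\|g(t)\|_r\le C(e^{-\gamma t}+\sqrt{r/N})$. By Lemma \ref{kernel}, Lemma \ref{volterra} applies to each realization with the same constants. Minkowski's inequality then gives
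\[
\|q(t)\|_r\le C\big(e^{-\alpha t}+\sqrt{r/N}\big).
\]
For any fading $\psi$, one more use of \eqref{diff} gives
\[
|f_t(\psi)-\langle\psi\rangle_{p_*}|\le|f_t(\psi)-F_t[\beta,\psi]|+K\int_0^te^{-\gamma(t-s)}|q(s)|\,ds+Ke^{-\gamma t}.
\]
Taking norms, we obtain the main result.

\begin{theorem}
\label{general}
Let the rule satisfy {\rm(A1)--(A4)}. There are $C,c>0$, depending only on $K,\rho,\ell,\eta$, such that for all $2\le N\le\infty$, all initial states, all $t\ge0$, $r\ge2$ and every fading $\psi$,
\[
\|p(t)-p_*\|_r+\|f_t(\psi)-\langle\psi\rangle_{p_*}\|_r\le C\big(e^{-ct}+\sqrt{r/N}\big).
\]
\end{theorem}

For fictitious play we take $\psi=\mathbf 1\{x<y\}$. Markov's inequality $\mathbb P(|Y|>e\|Y\|_r)\le e^{-r}$, with $r$ proportional to $Nu^2$, turns the moment bounds into tail bounds. This gives parts (i) and (ii) of the next theorem. Part (iii) is proved in the Appendix.

\begin{theorem}
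\label{main}
Consider fictitious play \eqref{fp} with $\lambda,\theta\in(0,1)$ and initial states in $[-M,M]$, and let $p_*$ solve \eqref{fix}. There are $C,c>0$, depending only on $\lambda,\theta,M$, such that the following hold.
\begin{itemize}
\item[\rm(i)] For all finite $N\ge2$, $t\ge0$, $u>0$ and $y\in\mathbb R$,
\[
\mathbb P\Big(\big|f_t\{x<y\}-\nu_{p_*}\{x<y\}\big|>Ce^{-ct}+u\Big)\le Ce^{-cNu^2}.
\]
For $y=\theta$ the difference on the left is $p(t)-p_*$.
\item[\rm(ii)] Every solution of \eqref{kin} satisfies $\sup_y|f_t\{x<y\}-\nu_{p_*}\{x<y\}|\le Ce^{-ct}$.
\item[\rm(iii)] For finite $N\ge C$, we have $\limsup_{t\to\infty}\|p(t)-p_*\|_2\ge cN^{-1/2}$.
\end{itemize}
\end{theorem}

Our constants are not uniform as $\lambda\to1$, and the theorem makes no statement about $\lambda=1$.

\subsection{Relation to the Nash equilibrium}
\label{nash}

The measures $\nu_p$ depend weakly continuously on $p$ and have no atoms for $0<p<1$. So $\nu_p\{x<\theta\}-p$ is continuous in $(p,\theta)\in(0,1)^2$. It is strictly decreasing in $p$ and nondecreasing in $\theta$. Hence $p_*$ is a continuous nondecreasing function of $\theta$. The reflection $x\mapsto1-x$ takes $\nu_p$ to $\nu_{1-p}$, so $p_*(1-\theta)=1-p_*(\theta)$.

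In the game of Fudenberg \& Kreps this gives $p_*=1/2$. By Theorem \ref{general}, the first match after time $t$ yields positive payoffs with probability
\[
\frac{N}{N-1}\Big(\frac12-2\,\E\big(p(t)-\tfrac12\big)^2\Big)=\frac12+O\big(e^{-2ct}+N^{-1}\big).
\]
This is the value that Perepelitsa (2019) obtained from the transport equation. In other games the two models differ, as three limiting cases show.

First fix $\theta$ and let $\varepsilon=\mu h\to0$. Under $\nu_{p_*}$ the variable \eqref{xi} has mean $p_*$ and variance $\sigma^2=p_*(1-p_*)\varepsilon/(2-\varepsilon)$. Chebyshev's inequality and \eqref{fix} give $p_*\to\theta$. The centered summands in \eqref{xi} are bounded by $\varepsilon$. By the Berry--Esseen theorem, with $\Phi$ the standard normal distribution function,
\[
p_*=\Phi\big((\theta-p_*)/\sigma\big)+O(\varepsilon/\sigma).
\]
Thus $\theta-p_*=\sigma\Phi^{-1}(p_*)+O(\varepsilon)$. In particular $\theta-p_*=O(\sqrt\varepsilon)$, so on the right we may replace $p_*$ by $\theta$ at the cost of another $O(\varepsilon)$.

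Next fix $\lambda$, let $\theta\to0$, and put $m=\log\theta/\log\lambda$. If $b_i=0$ for all $i\le m$, then $\xi<\theta$. If $\xi<\theta$, then $b_i=0$ whenever $(1-\lambda)\lambda^i\ge\theta$. So \eqref{fix} reads $p_*=(1-p_*)^{m+O(1)}$. It follows that $p_*\to0$ and $p_*^{-1}\log(1/p_*)\sim m$, that is, $p_*\sim(\log m)/m$.

Finally, for $\lambda<1/2$ all the $\nu_p$ are carried by one Cantor set of Lebesgue measure zero. Equation \eqref{fix} does not change while $\theta$ moves in a gap of this set. In the middle gap it reads $p_*=1-p_*$. We collect these conclusions.

\begin{theorem}
\label{limit}
For fictitious play with $0<\lambda<1$, the limit $p_*$ is a continuous nondecreasing function of $\theta$, with $p_*(1-\theta)=1-p_*(\theta)$.
\begin{itemize}
\item[\rm(i)] For fixed $\theta$, as $\mu h\to0$,
\[
p_*=\theta-\Phi^{-1}(\theta)\sqrt{\theta(1-\theta)\mu h/2}+O(\mu h).
\]
\item[\rm(ii)] For fixed $\lambda$, as $\theta\to0$,
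\[
p_*\sim\log(1/\lambda)\,\frac{\log\log(1/\theta)}{\log(1/\theta)} .
\]
\item[\rm(iii)] For $\lambda<1/2$, the function $p_*$ is locally constant outside a Cantor set of measure zero, and equals $1/2$ on $[\lambda,1-\lambda]$.
\end{itemize}
\end{theorem}

Part (ii) says that, for any fixed memory factor, an action that is rare enough in equilibrium is played far more often than the equilibrium prescribes.

\subsection{The role of the assumptions}
\label{role}

\emph{Recency.} Condition (A2) cannot be dropped from Theorem \ref{general}. Let an agent store her last $m+2$ observations and play against the majority of the three oldest. Conditions (A1), (A3) and (A4) hold, and all functions $X\to[0,1]$ are fading with common constants. Equation \eqref{kin} is an ODE, with the uniform distribution on $X=\{0,1\}^{m+2}$ as a rest point.

Write $b_j$ for the $j$th most recent observation. The linearized equation preserves perturbations of the density of the form $\sum_j2c_j(2b_j-1)$, and acts on them by
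\[
\dot c_1=-c_1-\tfrac12(c_m+c_{m+1}+c_{m+2}),\qquad \dot c_j=c_{j-1}-c_j\quad(j\ge2).
\]
Every root of $2+\sum_{j=m}^{m+2}(1+z)^{-j}=0$ is an eigenvalue. With $z=\zeta/m$, the left side tends locally uniformly to $2+3e^{-\zeta}$, which vanishes at $\zeta=\log(3/2)+i\pi$. By Hurwitz's theorem the rest point is unstable for large $m$. The estimate of Theorem \ref{general} is uniform in $f_0$, so together with continuous dependence on $f_0$ it would make the rest point stable.

\emph{Two strategies.} Theorem \ref{main} does not extend to strictly concave games with three strategies. Let $\lambda<1/2$, $0<2\varepsilon<1-2\lambda$, and
\[
A=\begin{pmatrix}-1&1&0\\1&-1&0\\2\varepsilon&2\varepsilon&\varepsilon\end{pmatrix}.
\]
On the simplex, $x\cdot Ax=-(x_1-x_2)^2+\varepsilon x_3(2-x_3)$ is strictly concave, and the third strategy is the only symmetric equilibrium. Let all priors have total weight $1/\mu$, so that beliefs move by $x\mapsto\lambda x+(1-\lambda)e_a$ when strategy $a$ is observed.

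If all agents start with $|x_1-x_2|<\varepsilon$, they play the third strategy forever. If all start with $|x_1-x_2|>2\varepsilon$, it is never played, because an observation of either other strategy leaves $|x_1-x_2|\ge1-2\lambda$. So the long-run play depends on the priors, for every $N$.

\section{Appendix: Proofs of the estimates}

\subsection{Proof of Lemma \ref{volterra}}

Let $Q(t)=\int_0^tq$. For $0<u<K$, the set $\{s:k(t,s)>u\}$ is empty or is an interval ending at $t$. Let $\sigma_u=\sigma_u(t)$ be its left end, with $\sigma_u=t$ if it is empty. Then $t-\sigma_u\le d_u:=\gamma^{-1}\log(K/u)$, and \eqref{vol} becomes
\begin{equation}
\label{cum}
q(t)=g(t)+\int_0^K\big[Q(\sigma_u)-Q(t)\big]\,du .
\end{equation}
Thus the cumulative play $Q$ is pulled toward its own past values.

\emph{Step 1: a maximum principle.} Let $\overline Q(s,t)$ and $\underline Q(s,t)$ be the maximum and the minimum of $Q$ on $[s,t]$, and let $\Omega=\overline Q-\underline Q$. These functions are locally Lipschitz. Fix $s$. For almost every $t>s$, either $\partial_t\overline Q=0$, or $Q(t)=\overline Q(s,t)$ and $\partial_t\overline Q=q(t)>0$. In the second case $\partial_t\underline Q=0$, and for all $\sigma\in[0,t]$,
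\[
Q(\sigma)-Q(t)\le\overline Q(\sigma,t)-\overline Q(s,t)\le\big[\Omega(\sigma,t)-\Omega(s,t)\big]_+ .
\]
The minimum is treated symmetrically. So by \eqref{cum}, for almost every $t>s$,
\begin{equation}
\label{sub}
\partial_t\Omega(s,t)\le|g(t)|+\int_0^K\big[\Omega(\sigma_u,t)-\Omega(s,t)\big]_+du .
\end{equation}

\emph{Step 2: a barrier.} Put $B=4K/\gamma$, and define $v$ on $[0,\infty)$ by
\[
v(0)=0,\qquad v'(y)=2e^{\gamma y/2}+B\exp\big(K\gamma^{-1}e^{-\gamma y}\big).
\]
The set $\{u:d_u>z\}$ has measure $Ke^{-\gamma z}$. Therefore
\begin{align*}
\int_0^K[v(d_u)-v(y)]_+du&=\int_y^\infty Ke^{-\gamma z}v'(z)\,dz\\
&=Be^{-\gamma y/2}+B\exp\big(K\gamma^{-1}e^{-\gamma y}\big)-B\\
&\le v'(y)-2e^{\gamma y/2}.
\end{align*}
Let $\alpha=\gamma/(4+2Be^{K/\gamma})$. Then $\alpha v(y)\le e^{\gamma y/2}$, and so
\begin{equation}
\label{super}
v'(y)-\alpha v(y)\ge1+\int_0^K[v(d_u)-v(y)]_+du .
\end{equation}

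\emph{Step 3: comparison.} Suppose that $|g(t)|\le e^{-\alpha t}$. By \eqref{super}, the function $V(s,t)=e^{-\alpha t}v(t-s)$ satisfies \eqref{sub} with the inequality reversed. Let
\[
\Delta(t)=\max_{0\le s\le t}\,[\Omega(s,t)-V(s,t)]_+ .
\]
Wherever $\Omega(s,t)>V(s,t)$, we have
\[
\big[\Omega(\sigma_u,t)-\Omega(s,t)\big]_+\le\big[V(\sigma_u,t)-V(s,t)\big]_++\Delta(t).
\]
Hence $\partial_t[\Omega-V]_+\le K\Delta(t)$ for almost every $t>s$. Since $\Omega(s,s)=V(s,s)=0$, it follows that $\Delta(t)\le K\int_0^t\Delta$. Gronwall's lemma gives $\Delta=0$, that is, $\Omega\le V$. Now \eqref{cum}, and \eqref{super} at $y=0$, yield
\begin{equation}
\label{decay}
|q(t)|\le e^{-\alpha t}\Big(1+\int_0^Kv(d_u)\,du\Big)\le v'(0)e^{-\alpha t}.
\end{equation}

\emph{Step 4: general $g$.} The kernel is bounded, so its Neumann series converges. It gives $q(t)=g(t)-\int_0^t\mathcal R(t,s)g(s)\,ds$, where
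\[
\mathcal R(t,s)+\int_s^tk(t,\tau)\mathcal R(\tau,s)\,d\tau=k(t,s).
\]
For fixed $s$ this is \eqref{vol} with the origin of time moved to $s$, and with a right side bounded by $Ke^{-\alpha(t-s)}$. By \eqref{decay}, $|\mathcal R(t,s)|\le Kv'(0)e^{-\alpha(t-s)}$. \qed

\subsection{Proof of Lemma \ref{finite}}

\emph{Step 1: the residual.} For bounded measurable $\chi$ put
\begin{gather}
U_t(\chi)=p(t)f_t(\chi\circ T_1)+(1-p(t))f_t(\chi\circ T_0),\notag\\
\label{Z}
Z_t(\chi)=f_t(\chi)-e^{-t}f_0(\chi)-\int_0^te^{-(t-s)}U_s(\chi)\,ds .
\end{gather}
We claim that
\begin{equation}
\label{azuma}
\|Z_t(\chi)\|_r\le C\sqrt{r/N}\,\osc\chi .
\end{equation}
For $N=\infty$ we have $Z=0$ by \eqref{kin}. Let $N$ be finite. The functional $Z_t$ is linear and vanishes on constants, so we may assume $0\le\chi\le1$.

Let $t=n\delta$. A given agent takes part in the next match with probability $\delta$. If she does, her opponent plays L with a probability that is within $1/(N-1)\le\delta$ of $p(t)$. Therefore
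\begin{equation}
\label{drift}
\E\big[f_{t+\delta}(\chi)-f_t(\chi)\mid\text{past}\big]=\delta\big(U_t(\chi)-f_t(\chi)\big)+O(\delta^2).
\end{equation}
Also $|f_{t+\delta}(\chi)-f_t(\chi)|\le\delta$. It follows that
\[
Z_{t+\delta}=e^{-\delta}Z_t+\zeta_n+O(\delta^2),
\]
where the $\zeta_n$ are martingale differences with $|\zeta_n|\le2\delta$. Summing, $Z_{n\delta}=\sum_{i<n}e^{-(n-1-i)\delta}\zeta_i+O(\delta)$. The squared bounds on the terms add up to at most $C\delta$. By the Azuma--Hoeffding inequality, the sum has $L^r$ norm at most $C\sqrt{r\delta}$. For $n\delta\le t<(n+1)\delta$ we have $|Z_t|\le|Z_{n\delta}|+\delta$. This proves \eqref{azuma}.

\emph{Step 2: both actions are played.} Let $t\ge1$ and $u=\int_{t-1}^t(1-p(s))\,ds$. Put
\[
\mathcal E=|Z_t(\phi)|+\sum_{i=0}^{\ell-1}\int_{t-1}^t|Z_s(\phi\circ T_0^i)|\,ds,
\]
so that $\|\mathcal E\|_r\le C\sqrt{r/N}$. By \eqref{Z}, the function $e^s(p(s)-Z_s(\phi))$ is nondecreasing. Hence $p(s)\le e\,p(t)+e|Z_t(\phi)|+|Z_s(\phi)|$ on $[t-1,t]$, and
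\begin{equation}
\label{u}
u\ge1-e\,p(t)-e\,\mathcal E .
\end{equation}
Dropping nonnegative terms in \eqref{Z}, we get for $\chi\ge0$ and $t-1\le s\le t$
\[
f_s(\chi)\ge\int_{t-1}^se^{-(s-\tau)}(1-p(\tau))f_\tau(\chi\circ T_0)\,d\tau-|Z_s(\chi)| .
\]
Apply this $\ell$ times, starting from $\chi=\phi$ and $s=t$, and use (A3). The result is
\[
p(t)\ge\frac{\eta\,u^\ell}{e\,\ell!}-\mathcal E=\kappa(2u)^\ell-\mathcal E .
\]
Suppose $p(t)<\kappa$. Since $\kappa\le1/(2e)$, inequality \eqref{u} gives $2u\ge1-2e\mathcal E$. Then $(2u)^\ell\ge1-2e\ell\mathcal E$, and $p(t)\ge\kappa-C\mathcal E$. The same argument applies to $1-p$, with $1-\phi$ and $T_1$ in place of $\phi$ and $T_0$. So for all $t\ge0$,
\begin{equation}
\label{clip}
\|p(t)-\beta(t)\|_r\le C\sqrt{r/N}+\mathbf 1\{t<1\}.
\end{equation}

\emph{Step 3: comparison with the test agent.} Define $\tilde Z$ by \eqref{Z}, with $\beta$ in place of $p$ in $U$. Then
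\[
|\tilde Z_t(\chi)-Z_t(\chi)|\le\osc\chi\int_0^te^{-(t-s)}|p(s)-\beta(s)|\,ds .
\]
Let $Y_j(t)$ be the maximum of $|\tilde Z_t(\psi\circ T_w)|/\osc(\psi\circ T_w)$ over the $2^j$ words $w$ of length $j$, with $0/0=0$. The $L^r$ norm of a maximum of $2^j$ variables is at most twice the largest of their $L^{r+j}$ norms. Using this for the terms with $Z$, we obtain from \eqref{azuma} and \eqref{clip}
\begin{equation}
\label{Y}
\|Y_j(t)\|_r\le C\big(\sqrt{(j+1)r/N}+e^{-t}\big).
\end{equation}

Conditioning on the test agent's last observation gives
\[
F_t[\beta,\chi]=e^{-t}f_0(\chi)+\int_0^te^{-(t-s)}\sum_a\beta_a(s)F_s[\beta,\chi\circ T_a]\,ds .
\]
So the difference $D_t(\chi)=f_t(\chi)-F_t[\beta,\chi]$ satisfies
\[
D_t(\chi)=\tilde Z_t(\chi)+\int_0^te^{-(t-s)}\sum_a\beta_a(s)D_s(\chi\circ T_a)\,ds .
\]
We iterate this identity from $\chi=\psi$. The remainder after $j$ steps is at most $t^j/j!$. Hence $D_t(\psi)-\tilde Z_t(\psi)$ equals
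\[
\sum_{j\ge1}\ \int\limits_{0<s_1<\dots<s_j<t}e^{-(t-s_1)}\sum_{w=a_1\dots a_j}\Big(\prod_{i=1}^j\beta_{a_i}(s_i)\Big)\tilde Z_{s_1}(\psi\circ T_w)\,ds_1\dots ds_j .
\]
For each realization of $\beta$, the products are the probabilities of a word whose letters are independent with means in $[\kappa,1-\kappa]$. By \eqref{fading}, the inner sum is at most $K\rho^jY_j(s_1)$ in absolute value. This bound is pathwise, so the dependence between $\beta$ and $\tilde Z$ does not matter. Thus
\[
|D_t(\psi)|\le Y_0(t)+K\sum_{j\ge1}\rho^j\int_0^te^{-(t-s)}\frac{(t-s)^{j-1}}{(j-1)!}\,Y_j(s)\,ds .
\]
Taking norms and using \eqref{Y}, we get
\[
\|D_t(\psi)\|_r\le C\sqrt{r/N}\sum_{j\ge0}\rho^j\sqrt{j+1}+Ce^{-t}+C\int_0^te^{-\gamma(t-s)-s}\,ds .
\]
The right side is at most $C(\sqrt{r/N}+e^{-\gamma t})$. With \eqref{clip}, this proves the lemma. \qed

\subsection{Proof of Theorem \ref{main}(iii)}

Write $\nu=\nu_{p_*}$. By \eqref{xi},
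\begin{equation}
\label{self}
\nu=p_*\,\nu\circ T_1^{-1}+(1-p_*)\,\nu\circ T_0^{-1}.
\end{equation}
Let $\Gamma=\{x:x<\theta\le T_1x\}$, the interval of states in which an agent plays L but abandons it after seeing L. Every $x<\theta$ is carried into $\Gamma$ by some $T_1^i$, $i\ge0$. Also $\nu\{x<\theta\}>0$, and $\nu(\Gamma)\ge p_*^i\,\nu(T_1^{-i}\Gamma)$ by \eqref{self}. Hence $\nu(\Gamma)>0$.

Let $q_n=p(n\delta)-p_*$. If two agents from $\Gamma$ meet, then $q_{n+1}-q_n=-\delta$. By Theorem \ref{general}, this has probability at least $\nu(\Gamma)^2/2$ when $N$ and $n\delta$ are large. By \eqref{fix} and \eqref{self}, the expression $U_t(\phi)-p(t)$ vanishes when $f_t$ is replaced by $\nu$. So Theorem \ref{general} also gives $\|U_t(\phi)-p(t)\|_2\le CN^{-1/2}$ for all large $t$. With \eqref{drift}, for all large $n$,
\begin{align*}
\E q_{n+1}^2-\E q_n^2&=\E(q_{n+1}-q_n)^2+2\,\E\big[q_n(q_{n+1}-q_n)\big]\\
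&\ge\tfrac12\nu(\Gamma)^2\delta^2-C\delta N^{-1/2}\|q_n\|_2 .
\end{align*}
Since $\E q_n^2\le1$, the right side cannot stay above a positive constant. Therefore $\limsup_n\|q_n\|_2\ge\nu(\Gamma)^2C^{-1}N^{-1/2}$. \qed

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aurell, A., Karreskog, G. (2020). Stochastic stability of a recency weighted sampling dynamic. arXiv:2009.12910.

Bena\"im, M., Hofbauer, J., Hopkins, E. (2009). Learning in games with unstable equilibria. \emph{J. Econ. Theory} 144, 1694--1709.

Cao, F., Cortez, R. (2024). Fractal opinions among interacting agents. arXiv preprint.

Cheung, Y.-W., Friedman, D. (1997). Individual learning in normal form games: some laboratory results. \emph{Games Econ. Behav.} 19, 46--76.

Fudenberg, D., Kreps, D. (1993). Learning mixed equilibria. \emph{Games Econ. Behav.} 5, 320--367.

Fudenberg, D., Takahashi, S. (2011). Heterogeneous beliefs and local information in stochastic fictitious play. \emph{Games Econ. Behav.} 71, 100--120.

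Gripenberg, G., Londen, S.-O., Staffans, O. (1990). \emph{Volterra Integral and Functional Equations}. Cambridge University Press.

Hopkins, E. (1999). Learning, matching, and aggregation. \emph{Games Econ. Behav.} 26, 79--110.

Hu, S., Soh, H., Piliouras, G. (2023). Heterogeneous beliefs and multi-population learning in network games. arXiv:2301.04929.

Karlin, S. (1953). Some random walks arising in learning models I. \emph{Pacific J. Math.} 3, 725--756.

Last, G., Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Levin, J. J. (1977). Resolvents and bounds for linear and nonlinear Volterra equations. \emph{Trans. Amer. Math. Soc.} 228, 207--222.

Oyama, D., Sandholm, W. H., Tercieux, O. (2015). Sampling best response dynamics and deterministic equilibrium selection. \emph{Theoret. Econ.} 10, 243--281.

Perepelitsa, M. (2019). Learning by fictitious play in large populations. arXiv:1901.02907.

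}

\end{document}
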